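# On the Precision Needed to Order the Bayes Risks of Discrete Feature Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Take a classification problem with $n$ features, at most $q$ values per feature, and at most $c$ classes. Peña and Nilsson proved that, for any $q,c\ge 2$, every strict ordering of the feature subsets that respects inclusion is the ordering of their Bayes risks under some probability distribution. We ask how far apart the risks can be kept. We show that, for every fixed $q$ and $c$, there is an ordering such that every distribution exhibiting it has two subsets whose risks differ by at most $2^{-2^{\varepsilon n}}$, where $\varepsilon>0$ depends only on $q$ and $c$. This is optimal up to the value of $\varepsilon$, because a separation of $2^{-2^n}$ is always achievable. For two classes, $\varepsilon$ can be taken of order $q^{-9}$. We also show that $\varepsilon$ must tend to zero as $q$ grows, and that $n^{O(\log n)}$ values per feature always allow a separation of $4^{-n-1}$. It follows from the first result that, for fixed $q$ and $c$, some possible orderings are exhibited only by data sets of doubly exponential size.

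**Index Terms**—Feature evaluation and selection, Bayes risk, Lower bounds, Sample complexity.

## 1 Introduction

Suppose that a class is to be predicted from $n$ discrete features whose sample spaces are given in advance. Each of the $2^n$ feature subsets has a Bayes risk, and adding features never increases it. Peña and Nilsson [10, Theorem 1] proved that this monotonicity is the only restriction on the strict orderings of the risks. Unlike the earlier results in [5], [6] and [13], theirs holds for every sample space, even when all the variables are binary.

In this paper, we study how far that theorem can be made quantitative. Call the smallest difference between two consecutive risks in an ordering its gap. Since $2^n$ risks must fit in the unit interval, the gap cannot exceed $1/(2^n-1)$. The construction in [10], with geometrically increasing weights, gives a gap of $2^{-2^n}$. That construction is very special, as it puts one class on a single state of the features. It is natural to hope that a better one would achieve a gap of $2^{-O(n)}$.

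We prove that no construction does. For every fixed bound $q$ on the number of values per feature and every fixed bound $c$ on the number of classes, the best gap for the worst ordering is
$$2^{-2^{\Theta(n)}}.$$
No assumption is made about the distribution. For two classes, we show that the top exponent is at least a constant times $n/q^9$, for all $n$ and $q$.

The proof has two parts. In Section 3, we show that the Bayes risk cannot descend as a staircase with many nearly flat steps when $q$ and $c$ are bounded. In Section 4, we interleave exponentially many staircases in one ordering, so that the risks must use exponentially many different orders of magnitude.

We show in Section 5 that the bounds on $q$ and $c$ are both needed. Thus the sample space, which has no effect on which strict orderings are possible, has a large effect on the precision that they require. Section 6 gives the consequences for finite samples.

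## 2 Preliminaries

Let $X=(X_1,\ldots,X_n)$, with $n\ge2$, be the features and let $Y$ be the class. The features take values in $\{0,\ldots,q-1\}$ and the class in $\{0,\ldots,c-1\}$, where $q,c\ge2$. Zero probabilities are allowed, so our impossibility results also cover all smaller sample spaces.

As in [10], $ST$ stands for $S\cup T$, and $s$ for a state of $S\subseteq X$. We identify $s$ with the event $S=s$. An event is *determined by* $S$ if it is a union of such events. A $k$-set is a set of $k$ features.

Given a distribution $p$ over $(X,Y)$, fix for each $S\subseteq X$ a Bayes classifier $g_S$. That is, $g_S(s)$ maximizes $p(s,y)$ over $y$. Ties are broken arbitrarily, so $g_S$ is defined even on states of probability zero. The Bayes risk of $S$ is
$$R(S)=1-\sum_s\max_y p(s,y).$$
If $S\subseteq T$, we apply $g_S$ to a state of $T$ by restricting the state to $S$. Then,
$$R(S)-R(T)=\sum_t\Big(\max_y p(t,y)-p(t,g_S(t))\Big), \tag{1}$$
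and every term of the sum is nonnegative.

An ordering $S_1,\ldots,S_{2^n}$ of the subsets of $X$ is *monotone* if every set precedes its proper subsets. The *gap* of $p$ for the ordering is
$$\min_i\big(R(S_{i+1})-R(S_i)\big),$$
and $p$ *exhibits* the ordering if the gap is positive. The *best gap* of the ordering is the maximum of the gap over all $p$, which exists by compactness. Let $\gamma(n,q,c)$ be the smallest best gap of a monotone ordering, and let
$$\Lambda(n,q,c)=\log\log\frac1{\gamma(n,q,c)}.$$
All logarithms are in base 2. In this notation, [10, Theorem 1] says that $\gamma>0$. Since $\gamma\le1/(2^n-1)\le 1/3$, we have $\Lambda>0$.

We use the standard estimates $\binom nk\ge(n/k)^k$ and $\sum_{i\le x}\binom ni\le(en/x)^x$, the latter for real $0<x\le n$.

## 3 On Staircases of Bayes Risks

In this section, we show that certain near-ties between Bayes risks force further near-ties.

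A *shape* is a sequence of integers $(k_1,\ldots,k_b;u)$ with $b\ge2$ and $1\le k_1<\cdots<k_b<u$. Put $k_{b+1}=u+1$. Given a set $U$ of $u$ features, the *staircase* on $U$ has $b$ steps, and step $j$ is
$$\{S\subseteq U: k_j\le|S|<k_{j+1}\}.$$
For a distribution over $(U,Y)$, we define two quantities:

- The *spread* $w$ is the largest value of $|R(S)-R(T)|$ with $S$ and $T$ in the same step.
- The *drop* $\Delta$ is the smallest value of $|R(S)-R(T)|$ with $S$ and $T$ in different steps.

For given $q$ and $c$, the shape is *$M$-bounded* if $\Delta\le Mw$ for every distribution. We need shapes in which $u$ and $\log M$ grow only linearly with $k_1$, while $b$ stays fixed. The first theorem provides them.

**Theorem 1:** Let $C=c^q$, $b=C+1$ and $A=(2q)^{bC+2}$. For every $k\ge1$, the shape with $k_j=kA^{j-1}$ and $u=kA^b-1$ is $q^{(2q+3)u}$-bounded.

*Proof:* We first find two steps whose Bayes classifiers treat constant states alike. We then show that these steps have nearly the same risk. Put $d=2q$.

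*Choice of the two steps.* The *type* of a set $S$ is the map $\sigma\mapsto g_S(\sigma,\ldots,\sigma)$ from feature values to classes. There are $C$ possible types. The *palette* of $H\subseteq U$ is the set of pairs $(j,\tau)$ such that $H$ contains a $k_j$-set of type $\tau$. It has at most $bC$ elements, and it contains the palette of every subset of $H$. Call $H$ *stable* if $d$ divides $|H|$ and every subset of $H$ of size $|H|/d$ has the same palette as $H$.

Every set of size $k_jd^{bC+1}$ contains a stable set of size at least $k_j$. Indeed, while the current set is not stable, we can replace it with a subset that is $d$ times smaller and has a strictly smaller palette. This can happen at most $bC$ times.

Since $k_jd^{bC+1}<k_{j+1}$, we can therefore choose stable sets $H_b\supseteq\cdots\supseteq H_1$, in that order, with $H_j$ in step $j$. Pick a $k_j$-set inside each $H_j$. As $b>C$, two of these have the same type $\tau$, say those with indices $j<j'$.

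Let $H=H_{j'}$. Its palette contains both $(j,\tau)$ and $(j',\tau)$. For a state $h$ of $H$, let $\varphi_\sigma(h)$ be the fraction of its components that equal $\sigma$. Stability gives the following property.

$(*)$ If $\varphi_\sigma(h)\ge1/d$, then $h$ is constantly $\sigma$ on some $k_j$-set of type $\tau$, and also on some $k_{j'}$-set of type $\tau$.

*Two consequences of the spread.* Define
$$D_y(h)=\max_{y'}p(h,y')-p(h,y)\ge0,$$
and regard $D_y$ as a measure on the states of $H$. Apply Equation 1 to $H$ and the $k_{j'}$-set in $(*)$, which lie in the same step. This gives
$$D_{\tau(\sigma)}(h)\le w\quad\text{whenever }\varphi_\sigma(h)\ge1/d. \tag{2}$$

Next, let $S,S'\subseteq T\subseteq H$, with $S$, $S'$ and $T$ in step $j$. For any state $t$ of $T$, Equation 1 shows that $p(t,g_S(t))$ and $p(t,g_{S'}(t))$ both lie between $\max_yp(t,y)-w$ and $\max_yp(t,y)$. Since $D_y(t)-D_{y'}(t)=p(t,y')-p(t,y)$, we obtain
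$$\big|D_{g_S(t)}(t)-D_{g_{S'}(t)}(t)\big|\le w. \tag{3}$$

*Comparison of the two steps.* Fix a $k_j$-set $S_0\subseteq H$ and a state $s_0$ of it. Write $D=D_{g_{S_0}(s_0)}$. An *$r$-extension* consists of a state $t$ of a set $T$ and a set $\Sigma$ of $r$ feature values such that

- $S_0\subseteq T\subseteq H$, $|T|\le(r+1)k_j$, and $t$ extends $s_0$, and
- for each $\sigma\in\Sigma$, $t$ is constantly $\sigma$ on some $k_j$-set of type $\tau$ contained in $T$.

Let $a_r$ be the largest value of $D(t)$ over the $r$-extensions, or zero if there are none. Then, $a_0=D(s_0)$ and $a_{q+1}=0$.

Consider an $r$-extension with $r\le q$. Since $(q+1)k_j+1<Ak_j$, the set $T$ and all the sets $TX_i$ with $X_i\in H$ are in step $j$. Below, sums over $h$ range over the states of $H$ that extend $t$. If $\sigma\in\Sigma$, then
$$
\begin{aligned}
\sum_h\varphi_\sigma(h)D(h)&=\frac1{|H|}\sum_{X_i\in H}D(t,X_i=\sigma)\\
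&\le w+\sum_h\varphi_\sigma(h)D_{\tau(\sigma)}(h)\\
&\le w+\frac{D_{\tau(\sigma)}(t)}d+q^uw\\
&\le\frac{D(t)}d+(q^u+2)w.
\end{aligned}
$$
The first inequality applies Equation 3 to each nonempty event $(t,X_i=\sigma)$. The second uses Equation 2, and the third applies Equation 3 to $t$.

If $\sigma\notin\Sigma$, then by $(*)$ every $h$ in the sum with $\varphi_\sigma(h)\ge1/d$ extends the state of some $(r+1)$-extension. Hence, $D(h)\le a_{r+1}$ for every such $h$, and
$$\sum_h\varphi_\sigma(h)D(h)\le\frac{D(t)}d+q^ua_{r+1}.$$

Add these inequalities over the $q$ values of $\sigma$. As $\sum_\sigma\varphi_\sigma=1$ and $d=2q$, we get
$$D(t)\le \frac{D(t)}2+2q^{u+1}\max\{w,a_{r+1}\}.$$
Since $4q\le q^u$, it follows that $a_r\le q^{2u}\max\{w,a_{r+1}\}$ for all $r\le q$. Consequently, $D(s_0)\le q^{2u(q+1)}w$.

Summing over the at most $q^u$ states $s_0$ and using Equation 1 gives
$$R(S_0)-R(H)\le q^{(2q+3)u}w.$$
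The sets $S_0$ and $H$ are in different steps, so this bounds the drop. □

The constants in this theorem grow very quickly with $q$. For two classes, a different argument needs only $2q+1$ steps. It relies on the following auxiliary theorem. From here on, $z$ denotes a state of $U$.

**Theorem 2:** Let $\alpha$ and $\beta$ be nonnegative measures on the states of $U$, each of total mass at least $m>0$. Let $Z$ and $Z'$ be drawn independently from their normalizations. Let $K\ge1$ be an integer, and suppose that $Z$ and $Z'$ agree on at least $2K$ features in expectation. Then, the average of $\sum_t\min\{\alpha(t),\beta(t)\}$ over the $K$-sets $T\subseteq U$ is at least $m(K/u)^K$.

*Proof:* The minimum of two probabilities is at least their product. Thus, for each $T$, the sum is at least $m$ times the probability that $Z$ and $Z'$ agree on $T$. If they agree on exactly $a$ features, then the fraction of $K$-sets on which they agree is
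$$\binom aK\Big/\binom uK\ge\left(\frac{\max\{a-K,0\}}u\right)^K.$$
The right-hand side is convex and nondecreasing in $a$, so Jensen's inequality completes the proof. □

**Theorem 3:** Let $c=2$, $b=2q+1$, $k\ge1$ and $K=k+6q$. The shape with $k_j=k+3(j-1)$ and $u=32q^2K$ is $(64q^2)^{2K}$-bounded.

*Proof:* Note that $k_b=K$. Put
$$\delta=\frac1{4q},\qquad\lambda=\frac Ku=\frac\delta{8q},\qquad\eta=2\lambda^{-K}w.$$
Let $g=g_U$ and $\mu(z)=|p(z,0)-p(z,1)|$. Let $\mu_y$ be the restriction of the measure $\mu$ to the event $g=y$.

For a state $s$ of $S\subseteq U$, we have $p(s,0)-p(s,1)=\mu_0(s)-\mu_1(s)$. Therefore, writing $r(s)=\min\{\mu_0(s),\mu_1(s)\}$,
$$\mu(s,g_S\ne g)=r(s),\qquad R(S)-R(U)=\mu(g_S\ne g)=\sum_sr(s). \tag{4}$$

*Most states are nearly pure.* Let $|S|\in\{k_j,k_j+1\}$ for some $j<b$. We claim that
$$\mu(E,g_S\ne g)\le\delta\mu(E)+\eta\quad\text{for every event $E$ determined by }S. \tag{5}$$
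Call $s$ *impure* if $r(s)>\delta\mu(s)$. It suffices to show that the sum of $r(s)$ over the impure states is at most $\eta$.

For $X_i\in U$, let
$$r_i(s)=\sum_\sigma\min\{\mu_0(s,X_i=\sigma),\mu_1(s,X_i=\sigma)\}\le r(s),$$
and let $\bar r(s)$ be the average of $r_i(s)$ over $X_i\in U$. Since $S$ and $SX_i$ are in the same step, Equation 4 gives $\sum_s(r(s)-\bar r(s))\le w$. Hence, the states with $\bar r(s)<r(s)/2$ contribute at most $2w$.

Now let $s$ be impure with $\bar r(s)\ge r(s)/2$. Draw $Z$ and $Z'$ independently from the normalized restrictions of $\mu_0$ and $\mu_1$ to $s$. By the Cauchy–Schwarz inequality, they agree on $X_i$ with probability
$$\frac{\sum_\sigma\mu_0(s,X_i=\sigma)\mu_1(s,X_i=\sigma)}{\mu_0(s)\mu_1(s)}\ge\frac{r_i(s)^2}{q\,r(s)\mu(s)}.$$
The average of this over $X_i\in U$ is at least
$$\frac{\bar r(s)^2}{q\,r(s)\mu(s)}\ge\frac{r(s)}{4q\mu(s)}>\frac\delta{4q}=2\lambda.$$
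By Theorem 2, $\lambda^Kr(s)$ is at most the average over the $K$-sets $T$ of $\sum_t\min\{\mu_0(s,t),\mu_1(s,t)\}$. Summed over all $s$, the last expression equals $R(ST)-R(U)$. This is at most $w$, because $ST$ and $U$ are both in step $b$. Thus, these states contribute at most $\lambda^{-K}w$. As $2w+\lambda^{-K}w\le\eta$, Equation 5 follows.

*Classifiers in one step nearly agree.* Let $|S|=k_j$ with $j<b$, and let $T=SX_i$ with $X_i\in U\setminus S$. The event $E=\{g_S\ne g_T\}$ is determined by $T$. By Equations 4 and 5,
$$w\ge R(S)-R(T)=\mu(E)-2\mu(E,g_T\ne g)\ge\frac{\mu(E)}2-2\eta.$$
So $\mu(E)\le6\eta$. Any $k_j$-set can be turned into any other by at most $K$ exchanges, each adding one feature and then removing one. Therefore,
$$\mu(g_S\ne g_{S'})\le12K\eta\quad\text{whenever }|S|=|S'|=k_j\text{ and }j<b. \tag{6}$$

*Each step has errors that the later steps avoid.* Choose $V_1\subset\cdots\subset V_{2q}\subset U$ with $|V_j|=k_j$, and write $g_j=g_{V_j}$. For $j\le2q$, let
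$$F_j=\{z: g_j(z)\ne g(z),\text{ and }g_l(z)=g(z)\text{ for all }j<l\le2q\}.$$
We claim that $\mu(F_j)\ge m$, where $m=\Delta/2-2q\eta$. For $j=2q$, Equation 4 gives $\mu(F_j)\ge\Delta$.

For $j<2q$, let $E=\{g_j\ne g_{j+1}\}$. By Equation 4, $\mu(E)\ge R(V_j)-R(V_{j+1})\ge\Delta$. Moreover, $E$ is determined by $V_l$ for every $l>j$. Hence, by Equation 5,
$$\mu(F_j)\ge\mu(E)-\sum_{l>j}\mu(E,g_l\ne g)\ge(1-2q\delta)\mu(E)-2q\eta\ge m.$$

*Two of these events overlap on some $K$-set.* Suppose that $m>0$. Draw $Z_1,\ldots,Z_{2q}$ independently, with $Z_j$ drawn from the normalized restriction of $\mu$ to $F_j$. A feature has only $q$ values, so at least $q$ of the $q(2q-1)$ pairs agree on it. Thus, some pair $Z_j,Z_l$ with $j<l$ agrees on at least $u/(2q)\ge2K$ features in expectation. By Theorem 2, there is a $K$-set $T$ such that
$$m\lambda^K\le\sum_t\min\{\mu(F_j,t),\mu(F_l,t)\}. \tag{7}$$

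Choose a $k_l$-set $S\subset T$, and let
$$G=\{g_S\ne g_T\},\qquad B=\{g_S\ne g_l\}\cup\{g_T\ne g\}.$$
By Equations 4 and 6, $\mu(B)\le12K\eta+w\le13K\eta$. Outside $B$, the event $G$ coincides with $\{g_l\ne g\}$, which contains $F_l$ and is disjoint from $F_j$. Since $G$ is determined by $T$, the right-hand side of Equation 7 is at most
$$\mu(F_j\cap G)+\mu(F_l\setminus G)\le\mu(B).$$
Therefore, $m\le13K\eta\lambda^{-K}$, which also holds when $m\le0$. We conclude that
$$\Delta\le4q\eta+26K\eta\lambda^{-K}\le54K\lambda^{-2K}w\le(2/\lambda)^{2K}w,$$
where the last inequality uses $K\ge13$. Finally, $2/\lambda=64q^2$. □

Two ingredients of this section are classical. Passing to a subset on which no color can be lost, as in Theorem 1, is a standard device of Ramsey theory (see, for instance, [7]). Counting agreements between independent draws goes back to Plotkin [11]. It also underlies the lower bound of Kilian and Nisan on the alphabet of a threshold secret sharing scheme, which is presented and extended in [2]. Related bounds for symmetric distributions over bits appear in [3].

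The secret sharing bounds in [2] and [3] start from the assumption that small sets carry no information about the class. That assumption is not available here, because a feature may be informative without changing a Bayes risk. The argument for Equation 5 takes its place.

## 4 On the Gap for a Fixed Sample Space

In this section, we prove the main result. An ordering can place the sets of a step next to each other, but it cannot directly force the spread to be small compared with the drop. We deal with this by dividing the ordering into many consecutive blocks. If the gap is not tiny, then many blocks cover intervals of risk of about the same length. We arrange in advance that, whichever blocks these are, some staircase has its steps in a few of them that lie far apart.

**Theorem 4:** Let $(k_1,\ldots,k_b;u)$ be a shape that is $M$-bounded for $q$ and $c$, where $M$ is a positive integer. Let $k=k_1$ and $n\ge u$. If $L$ is a positive integer such that
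$$15b^2ML^{b+1}\le\left(\frac{nk}{e^2u^2}\right)^k, \tag{8}$$
then $\gamma(n,q,c)\le2^{-L}$.

*Proof:* Put $h=5b^2M$ and $m=hL$. Let $I\subseteq\{1,\ldots,m\}$ have $h$ elements. Say that a set $J$ of $b$ integers is *scattered in $I$* if $J\subseteq I$ and at least $2M$ elements of $I$ lie strictly between any two elements of $J$.

*A short list that serves every $I$.* Draw $b$ integers independently and uniformly from $\{1,\ldots,m\}$. They all lie in $I$ with probability $L^{-b}$. Given this, two specified draws have positions in $I$ that differ by at most $2M$ with probability at most $(4M+1)/h\le1/b^2$. So the draws form a set scattered in $I$ with probability at least $1/(2L^b)$.

Repeat the experiment $2mL^b$ times independently. All the repetitions fail for a given $I$ with probability at most $e^{-m}$, and there are at most $2^m$ choices of $I$. Hence, some outcome contains a scattered set for every $I$. Discard the repetitions with a repeated integer, and add at most $m$ further sets so that each of $1,\ldots,m$ is used. We obtain sets $J_1,\ldots,J_N$ of $b$ integers each, where
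$$N\le3mL^b=15b^2ML^{b+1}.$$

*Placing the staircases.* Choose $u$-sets of features greedily, so that any two share fewer than $k$ features. Each choice excludes at most $\binom uk\binom{n-k}{u-k}$ sets. The number of choices that can be made is therefore at least
$$\frac{\binom nu}{\binom uk\binom{n-k}{u-k}}=\frac{\binom nk}{\binom uk^2}\ge\left(\frac{nk}{e^2u^2}\right)^k\ge N.$$
Call the first $N$ of them $U_1,\ldots,U_N$. A set of at least $k$ features is contained in at most one $U_a$.

*The ordering.* Give each $S\subseteq X$ a rank as follows:

- If $|S|<k$, the rank is $0$.
- If $S$ is in step $j$ of the staircase on $U_a$, the rank is the $j$-th smallest element of $J_a$.
- Otherwise, the rank is $m+1$.

A subset never has a larger rank than a superset. This is clear when the superset has rank $0$ or $m+1$. In the remaining case, the subset either has rank $0$ or lies in the same staircase, in the same step or an earlier one.

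List the sets by decreasing rank, and those of equal rank by decreasing size, breaking the remaining ties arbitrarily. This ordering is monotone. For $1\le i\le m$, the sets of rank $i$ form a consecutive block. The block includes a whole step, and so it has at least two sets.

*The gap.* Suppose that some distribution has gap greater than $2^{-L}$ for this ordering. Let $w_i$ be the difference between the largest and the smallest risk in block $i$. Then, $2^{-L}<w_i\le1$.

The interval $(2^{-L},1]$ is a union of $L$ intervals of the form $(v/2,v]$. Since $m=hL$, there are a number $v$ and a set $I$ of $h$ indices such that $v/2<w_i\le v$ for all $i\in I$.

Take $J_a$ scattered in $I$, and consider the staircase on $U_a$. Each step is contained in a block indexed by $I$, so the spread is at most $v$. Between any two steps lie at least $2M$ whole blocks indexed by $I$, so the drop exceeds $2M\cdot v/2=Mv$. This contradicts that the shape is $M$-bounded. □

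**Theorem 5:** For all $q,c\ge2$, there is an $\varepsilon=\varepsilon(q,c)>0$ such that, for all $n\ge2$,
$$2^{-2^n}\le\gamma(n,q,c)\le2^{-2^{\varepsilon n}}.$$

*Proof:* For the second inequality, take $b$ and $A$ from Theorem 1. Put
$$B=q^{(2q+3)A},\qquad k=\left\lfloor\frac n{15A^2B}\right\rfloor,\qquad L=\left\lfloor\left(\frac{2^k}{15b^2}\right)^{1/(b+1)}\right\rfloor.$$
For large $n$, both $k$ and $L$ are positive. The shape in Theorem 1 has $u\le Ak\le n$, and it is $B^k$-bounded. Since $15>2e^2$, the right-hand side of Equation 8 is at least $(2B)^k$. So Equation 8 holds with $M=B^k$, and Theorem 4 gives $\Lambda\ge\log L$.

For large $n$, $\log L$ is at least a positive multiple of $n$. The finitely many remaining values of $n$ are covered by decreasing $\varepsilon$, because $\Lambda>0$.

The first inequality comes from the construction in [10] with explicit weights. Given a monotone ordering, let $\omega_i=2^{i-2-2^n}$ for $2\le i\le2^n$. Assign probability $\omega_i$ to class 1 together with the state that is 0 on $S_i$ and 1 elsewhere. These probabilities sum to less than $1/2$. Assign the rest to class 0 together with the all-zero state.

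Then, $R(S_i)$ is the sum of the $\omega_j$ with $j\ge 2$ and $S_j\supseteq S_i$. All such $j$ are at most $i$. Hence, for $i<2^n$, we have $R(S_i)\le\omega_{i+1}-\omega_2$ and $R(S_{i+1})\ge\omega_{i+1}$. The gap is at least $\omega_2=2^{-2^n}$. □

This theorem shows that the construction in [10] is optimal in the worst case, up to a constant factor in the top exponent. The results in [5], [13], [6, Theorem 32.1] and [10] all assert that a suitable distribution exists, and the first three are free to choose the sample space. For a prescribed sample space, we know of no earlier limit on the gap other than $\gamma\le1/(2^n-1)$. That limit gives a lower bound on $\Lambda$ of order $\log n$, whereas the true order is $n$.

The proof of Theorem 4 borrows two standard tools. The sets $U_a$ form a design like those of Nisan and Wigderson [9], and the list $J_1,\ldots,J_N$ is obtained by the usual probabilistic argument for dispersers [12].

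The value of $\varepsilon$ in the proof above is extremely small. For two classes, Theorem 3 makes it inversely polynomial in $q$.

**Theorem 6:** There is an absolute constant $a>0$ such that $\Lambda(n,q,2)\ge an/q^9$ for all $n,q\ge2$.

*Proof:* Put $Q=64q^2$, $b=2q+1$, $k=\lfloor n/(15Q^4)\rfloor$ and
$$\ell=\frac{k-\log(15b^2)-12q\log Q}{b+1}.$$
We first show that $\Lambda\ge\ell-1$. This is trivial if $\ell<0$, so assume that $\ell\ge0$. Then, $k\ge6q$. The shape in Theorem 3 has $u\le Qk\le n$, and it is $M$-bounded with $M=Q^{2k+12q}$.

The right-hand side of Equation 8 is at least $(2Q^2)^k$. For $L=2^{\lfloor\ell\rfloor}$, the left-hand side is at most $2^kQ^{2k}$ by the definition of $\ell$. Theorem 4 now gives $\Lambda\ge\ell-1$. Consequently, there are absolute constants $a_1,a_2>0$ such that
$$\Lambda\ge a_1n/q^9-a_2\log q.$$

With two classes, every risk is at most $1/2$. Hence, $\gamma\le2^{-n}$ and $\Lambda\ge\log n\ge1$. If $n\le q^9$, this already gives $\Lambda\ge n/q^9$. Otherwise, $\Lambda\ge\log q$, and so $(1+a_2)\Lambda\ge a_1n/q^9$. □

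In particular, with two classes, a gap of $2^{-n^{O(1)}}$ for all monotone orderings requires $\Omega((n/\log n)^{1/9})$ values per feature.

## 5 On the Gap for Larger Sample Spaces

In this section, we show that the constant $\varepsilon$ in Theorem 5 must tend to zero as $q$ grows. We also show that a singly exponential gap is achievable when either $q$ or $c$ grows fast enough with $n$.

**Theorem 7:** Let $0<\theta\le1$ and $c\ge2$. If $\log q\ge3\log^2(4/\theta)$, then
$$\Lambda(n,q,c)\le\theta n\log(e/\theta)+\log(2n+2).$$
Moreover, if $\log q\ge3\log^2(4n)$, then $\gamma(n,q,c)\ge4^{-n-1}$.

*Proof:* Fix a monotone ordering, and put $k=\lceil\theta n\rceil$. Call a set *small* if it has fewer than $k$ features. The number $v$ of small sets is at most $(e/\theta)^{\theta n}$.

We first construct states $x^1,\ldots,x^{2^n}$ of $X$, none with a zero component, that have the following property.

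$(**)$ If $S_i$ is not small and $j\le i<j'$, then $x^j$ and $x^{j'}$ differ on $S_i$.

Consider the scales $h=k,2k,4k,\ldots$ that do not exceed $n$. There are at most $\log(2/\theta)$ of them. Let $\iota_h(j)$ be the number of indices $i<j$ with $|S_i|<2h$. A set of fewer than $2h$ features is a union of two sets of at most $h$ features, so there are at most $(en/h)^{2h}$ such sets. The empty set comes last and is never counted. Hence, $\iota_h$ takes at most $(en/h)^{2h}$ values.

Let $Q_h=\lceil(en/h)^3\rceil$. Choose words of length $n$ over $Q_h$ symbols greedily, so that any two agree in fewer than $h$ positions. Each choice excludes at most $\binom nhQ_h^{n-h}$ words, so we obtain at least $Q_h^h/\binom nh\ge(en/h)^{2h}$ words. Assign a different word to each value of $\iota_h$.

Define each component of $x^j$ as the tuple, over all the scales $h$, of the corresponding components of the words assigned to $\iota_h(j)$. The number of possible tuples is
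$$\prod_hQ_h<(4/\theta)^{3\log(2/\theta)}\le q,$$
so we can identify them with nonzero feature values. To verify $(**)$, take the scale with $h\le|S_i|<2h$. Then, $\iota_h(j)<\iota_h(j')$, and the two words cannot agree on all of $S_i$.

Next, define weights. Let $r_0=0$ and $r_1=1$. For $1\le i<2^n$, let $r_{i+1}=(2^n+1)r_i$ if $S_i$ is small, and $r_{i+1}=r_i+1$ otherwise. Put $\omega_j=r_j-r_{j-1}$. For each $j$, place

- mass $\omega_j$ on class 0 together with $x^j$, and
- for every $l\ge j$, mass $\omega_j$ on class 1 together with the state that equals $x^j$ on $S_l$ and is zero elsewhere.

Masses placed on the same point add up. Before normalization, the risk $\widetilde R(S_i)$ is the sum over the states of $S_i$ of the smaller of the two class masses. Only states with no zero component contribute.

The class 1 mass indexed by $(j,l)$ falls on such a state only if $S_l\supseteq S_i$. In that case, $j\le l\le i$, and the state is the restriction of $x^j$. These masses total at most $2^nr_i$. Those with $l=i$ match the class 0 masses on $x^1,\ldots,x^i$. Therefore,
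$$r_i\le\widetilde R(S_i)\le2^nr_i.$$
If $S_i$ is not small, then $(**)$ shows that no class 1 mass falls on the restriction of any $x^{j'}$ with $j'>i$. Thus, $\widetilde R(S_i)=r_i$. Whether or not $S_i$ is small, the definition of $r_{i+1}$ gives $\widetilde R(S_{i+1})-\widetilde R(S_i)\ge1$.

Finally, $r_{2^n}\le2^n(2^n+1)^{v-1}$, because the empty set is small and comes last. The total mass is at most
$$(2^n+1)r_{2^n}\le(2^n+1)^{v+1}\le2^{(2n+2)v}.$$
After normalization, the gap is at least $2^{-(2n+2)v}$, which proves the first statement. For the second, take $\theta=1/n$, so that $v=1$. □

The distribution above superimposes many copies of the construction in [10], centered at different states. Encoding an index at several resolutions, so that more components reveal more of it, is the idea of priority encoding transmission [1]. The greedy code is due to Gilbert [8].

Theorems 6 and 7 together show that, for two classes and large $q$,
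$$\frac a{q^9}\le\liminf_{n\to\infty}\frac{\Lambda(n,q,2)}n\le\limsup_{n\to\infty}\frac{\Lambda(n,q,2)}n\le2^{-\Omega(\sqrt{\log q})}.$$
The next example shows that Theorem 5 also needs its bound on the number of classes.

**Example 1:** Let the features be binary, and fix a monotone ordering. Use $2^{n+1}$ classes, indexed by pairs $(i,\zeta)$ with $1\le i\le2^n$ and $\zeta=\pm1$. Let $\chi_i(x)$ be $1$ or $-1$ according to whether $x$ has an even or odd number of ones in $S_i$. Put $v_i=1-i2^{-n}$ and
$$p(x,(i,\zeta))=2^{-2n-1}\big(1+\zeta v_i\chi_i(x)\big).$$
When we marginalize to $S_l$, the term with $\chi_i$ survives only if $S_i\subseteq S_l$, which implies $i\ge l$. Hence, $R(S_l)=1-2^{-n-1}(1+v_l)$, and the gap is $2^{-2n-1}$.

## 6 The Gap in Practice

Bayes risks are usually estimated from data. The simplest estimates are the Bayes risks of the empirical distribution, which are the training errors of the classifiers that take a majority vote in each state. The next theorem bounds the amount of data needed to observe an ordering in this way. It also bounds the amount needed to confirm the ordering by any other method.

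**Theorem 8:** Consider a monotone ordering whose best gap is $\gamma=\gamma(n,q,c)$.

1. If the empirical distribution of a data set with $l$ instances exhibits the ordering, then $l\ge1/\gamma$.
2. Suppose that a test based on $l$ independent instances accepts with probability at least $2/3$ under some distribution. Suppose also that it accepts with probability at most $1/3$ under every distribution on the same sample space that does not exhibit the ordering. Then, $l\ge1/(3cq^n\gamma)$.

For fixed $q$ and $c$, both bounds are $2^{2^{\Omega(n)}}$.

*Proof:* If all the probabilities of a distribution are multiples of $1/l$, then so are its Bayes risks. A positive gap is then at least $1/l$, which proves the first statement.

For the second, let $p$ be a distribution under which the test accepts with probability at least $2/3$. Let $l_0=\lceil1/\gamma\rceil-1$, so that $1/(2\gamma)\le l_0<1/\gamma$. Round each of the $cq^n$ probabilities of $p$ up or down to a multiple of $1/l_0$, keeping their sum equal to one. By the first statement, the resulting distribution $p'$ does not exhibit the ordering.

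The total variation distance between $p$ and $p'$ is at most $cq^n/(2l_0)\le cq^n\gamma$. For samples of size $l$, the distance is at most $l$ times this. The test requires it to be at least $1/3$.

The last assertion follows from Theorem 5. □

Coetzee, Lawrence and Giles [4] argued that ranking the states of a feature subset by likelihood ratio may require exponentially many instances in the worst case. The theorem above concerns ranking the subsets themselves. Its bound is doubly exponential and, once the ordering has been chosen, it applies to every distribution that exhibits the ordering.

These results do not weaken the conclusion in [10] that finding the best subset of a given size $k$ requires an exhaustive search. That conclusion only compares sets of one size. For $1\le k<n$ and $N=\binom nk$, the construction in [10] with weights $i/(N(N+1))$ on the $k$-sets alone orders them arbitrarily with gap $1/(N(N+1))$. The doubly exponential loss arises from ordering sets of different sizes together.

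## 7 Conclusions

We have measured the precision needed to realize arbitrary monotone orderings of the Bayes risks on a prescribed sample space. Our results are the following:

- For every fixed number of feature values and classes, the best gap of the worst ordering is $2^{-2^{\Theta(n)}}$. Thus, the guarantee given by the construction of Peña and Nilsson can be improved by at most a constant factor in the top exponent.
- For two classes, a singly exponential gap for all monotone orderings requires $\Omega((n/\log n)^{1/9})$ values per feature, and $n^{O(\log n)}$ values suffice.
- For every fixed number of feature values and classes, some possible orderings can be neither exhibited by a data set nor confirmed by a test without doubly exponentially many instances.

We have not determined the constant in the top exponent, and the constants that our proofs give are too small to matter for moderate $n$. In particular, we do not know whether $\Lambda(n,2,2)=(1-o(1))n$. Our upper and lower bounds also leave the exact dependence on $q$ undetermined.

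## References

[1] Albanese, A., Blömer, J., Edmonds, J., Luby, M. and Sudan, M. Priority Encoding Transmission. *IEEE Transactions on Information Theory*, 42:1737-1744, 1996.

[2] Bogdanov, A., Guo, S. and Komargodski, I. Threshold Secret Sharing Requires a Linear-Size Alphabet. *Theory of Computing*, 16(2):1-18, 2020.

[3] Bogdanov, A., Mande, N. S., Thaler, J. and Williamson, C. Approximate Degree, Secret Sharing, and Concentration Phenomena. arXiv:1906.00326, 2019.

[4] Coetzee, F. M., Lawrence, S. and Giles, C. L. Bayesian Classification and Feature Selection from Finite Data Sets. In *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence*, 2000.

[5] Cover, T. and Van Campenhout, J. On the Possible Orderings in the Measurement Selection Problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 7:657-661, 1977.

[6] Devroye, L., Györfi, L. and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

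[7] Erdős, P. and Hajnal, A. Ramsey-Type Theorems. *Discrete Applied Mathematics*, 25:37-52, 1989.

[8] Gilbert, E. N. A Comparison of Signalling Alphabets. *Bell System Technical Journal*, 31:504-522, 1952.

[9] Nisan, N. and Wigderson, A. Hardness vs Randomness. *Journal of Computer and System Sciences*, 49:149-167, 1994.

[10] Peña, J. M. and Nilsson, R. On the Complexity of Discrete Feature Selection for Optimal Classification. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 32:1517-1522, 2010.

[11] Plotkin, M. Binary Codes with Specified Minimum Distance. *IRE Transactions on Information Theory*, 6:445-450, 1960.

[12] Sipser, M. Expanders, Randomness, or Time versus Space. *Journal of Computer and System Sciences*, 36:379-383, 1988.

[13] Van Campenhout, J. The Arbitrary Relation between Probability of Error and Measurement Subset. *Journal of the American Statistical Association*, 75:104-109, 1980.
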